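\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Tight $1/\log M$ Lower Bound for Heterogeneous\\
Mean-Field Models under Occupancy Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ying proved that a heterogeneous $M$-agent system has steady-state mean-square
error $O(1/M)$ if its mean-field occupancy is stable, in the sense of a uniformly
square-integrable distance to equilibrium, and also robust to the initial
condition. We determine what remains without robustness, for smooth drifts that
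are linear in an agent's own state. The worst-case error is then of order exactly
$1/\log M$. The lower bound is attained, for all large $M$, by one model with
polynomial rates and four classes of agents. Its equilibria all have the same
occupancy, and the distance to that occupancy is uniformly bounded in $L^p$ for
every $p>1$. No stable homogeneous model attains this order. We also show that if
the occupancy converges exponentially, uniformly over realizations and initial
conditions, then the error is $O(1/M)$ with no robustness assumption.
\end{abstract}

\section*{\normalsize The Role of Generative AI}
An AI system wrote this manuscript, including the proofs. They have not been
checked by a person or by a proof assistant.

\section{Introduction}

The equilibrium of a mean-field ODE is often used in place of the stationary
distribution of a large Markov chain. For $M$ identical agents, global attraction
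and local exponential stability guarantee a mean-square error of $O(1/M)$
\cite{Yin18}; see \cite{CH} for bounds that are uniform in time. For agents with
different parameters, finite-time bounds were obtained in \cite{AG}, and the
steady-state bound $O(1/M)$ was proved in \cite{Yin26}.

The theorem of \cite{Yin26} makes two assumptions on the dynamics.
\emph{Occupancy stability} bounds the time integral of the squared distance to
equilibrium. \emph{Occupancy robustness} bounds time integrals of two derivatives
of the flow. The second is presented there as the additional cost of
heterogeneity, and the sequel \cite{Yin26b} strengthens it. However, \cite{Yin26}
gives no example of what can happen without it. We find the worst case. It
differs from familiar examples of slow convergence in two respects.

\begin{itemize}
\item \textbf{Degenerate versus hidden equilibria.}
The usual rate can fail at an attractor that is not exponentially stable, as in
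the two-state example of \cite[Section 7]{GLM}. Our example uses something that
homogeneous systems lack: different states of the population, some of them
unstable, can have the same occupancy.

\item \textbf{Deterministic versus stochastic cycling.}
Small noise carries a process around a heteroclinic cycle in logarithmic time
\cite{Bak,YRD}. This suggests the order $1/\log M$, but an attracting cycle
violates occupancy stability, because nearby ODE trajectories also cycle forever.
We need a chain that keeps making large excursions although \emph{every} ODE
trajectory, for \emph{every} realization of the parameters, makes a bounded
number of them.
\end{itemize}

To achieve this we exploit the fact that an ODE amplifies densities far below one
agent, which is Mollison's ``atto-fox'' effect \cite{Mol}. Other borrowed
ingredients are a FitzHugh--Nagumo oscillator, a pair of annihilating species as
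in \cite{BGK}, drift bounds in the spirit of \cite{Haj}, and logarithmic test
functions as in persistence theory \cite{Ben}.

\subsection{Main Result}

Assume bounded rates and jumps, and a smooth drift that is linear in the agent's
own state. Let $x(t)$ be the mean-field occupancy and $x^*$ its equilibrium value.
The table gives the worst-case order of $\E\|X(\infty)-x^*\|^2$. Each hypothesis
is uniform in $M$, the parameters and the initial condition.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
Hypothesis & Worst-case error & \\ \hline
$\int_0^\infty\|x(t)-x^*\|^p\dd t\le C_0$, for any fixed $1<p\le2$
 & $\Theta(1/\log M)$ & Theorems \ref{thm:lower}, \ref{thm:upper}\\
$\|x(t)-x^*\|\le C_0e^{-\gamma t}$ & $\Theta(1/M)$ & Theorem \ref{thm:exp}
\end{tabular}
\end{center}

The main contribution is the lower bound in the first row. It shows that deleting
robustness from the theorem of \cite{Yin26} can raise the population needed for
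error $\epsilon$ from order $1/\epsilon$ to $e^{c/\epsilon}$. The matching upper
bound is a routine consequence of finite-time estimates of Kurtz's type
\cite{Kur}, so that argument cannot be improved. The second row, whose lower bound
is given by independent agents, shows that robustness is needed only because the
stability hypothesis is weak. It assumes nothing about the mixing of individual
agents.

\section{Models}

\subsection{Heterogeneous $M$-agent CTMC}

We use the setting of \cite{Yin26}. The parameters $\theta_1,\dots,\theta_M$ are
i.i.d.\ with law $\nu$ and have empirical law $\nu_M$. Agent $m$ has state
$W_m\in\{e_1,\dots,e_n\}$, a row vector, and $X=\frac1M\sum_mW_m$ is the
occupancy. The process $W$ is an irreducible continuous-time Markov chain (CTMC),
and $X(\infty)$ is its stationary occupancy. If $q_\Delta$ is the rate of the jump
$W\to W+\Delta$, we write
\[
G\varphi=\sum_\Delta q_\Delta\bigl(\varphi(W+\Delta)-\varphi(W)\bigr),\qquad
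\Gamma\varphi=\sum_\Delta q_\Delta\bigl(\varphi(W+\Delta)-\varphi(W)\bigr)^2 .
\]
In stationarity, $\E[G\varphi]=0$ for every $\varphi$. The drift of agent $m$ is
\begin{equation}\label{eq:linear}
GW_m=W_mQ_m(X),\qquad Q_m(x)=Q(x;\theta_m),
\end{equation}
where $Q(x;\theta)$ is a rate matrix for each $x$ in the simplex.

\subsection{Heterogeneous Mean-Field Models}

The quenched mean-field system is
\[
\dot w_m=w_mQ_m(x),\qquad x=\frac1M\sum_{m=1}^Mw_m,
\]
where each $w_m$ is a probability vector. Its occupancy from the initial condition
$\hat w$ is $x(t;\hat w)$, and its equilibrium occupancy is $x^*_{\nu_M}$. The
annealed system replaces the average over $m$ by an integral against $\nu$, and
has equilibrium occupancy $x^*$. The hypotheses of \cite[Theorem 1]{Yin26} involve
an equilibrium only through its occupancy, and we do not require the full
equilibrium vector to be unique.

The paper \cite{Yin26} also permits drifts that are nonlinear in $w_m$, although
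its SIS example has the form \eqref{eq:linear}. Our lower bound applies to that
larger class as well. Our upper bounds cannot, for a trivial reason: the chain
determines the drift only at the vertices. For example, $1-2w+w(1-w)$ agrees at
$w=0,1$ with the drift of a bit that flips at rate one, but its stable zero is not
$1/2$.

\section{Main Results}

Norms are Euclidean. The letters $C,c$ denote positive constants that may change
from line to line and do not depend on $M$, $\nu_M$, $\hat w$ or $t$.

\begin{assum}
The drift has the form \eqref{eq:linear}, and the following hold.
\begin{itemize}
\item \textbf{A1.} The total jump rate is at most $CM$.
\item \textbf{A2.} A jump moves at most $C$ agents.
\item \textbf{A3.} $Q(\cdot\,;\theta)$ is $C^2$ near the simplex. It and its first
two derivatives are bounded uniformly in $\theta$.
\end{itemize}
\end{assum}

We consider the following family of stability conditions.
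\begin{itemize}
\item \textbf{A4$_p$.} There is $C_0$ such that
$\int_0^\infty\|x(t;\hat w)-x^*_{\nu_M}\|^p\dd t\le C_0$ for all $M$, $\nu_M$ and
$\hat w$.
\end{itemize}
Occupancy stability is A4$_2$, and the condition gets stronger as $p$ decreases.
The remaining conditions of \cite{Yin26} are robustness (A5) and equilibrium
regularity (A6). The latter gives $\E\|x^*_{\nu_M}-x^*\|^2=O(1/M)$, so under A6
our upper bounds also hold for the annealed error.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a model with $n=128$ and $\nu$ uniform on $[-1,1]^2$ that has the
following properties.
\begin{enumerate}
\item[(i)] Agents jump one at a time. Their rates are polynomials in $X$ that do
not depend on $M$ and depend on $\theta$ only through its quadrant. The chain is
irreducible and A1--A3 hold.
\item[(ii)] All quenched and annealed equilibria have the same occupancy $x^*$, so
A6 is trivial. Condition A4$_p$ holds for every $p>1$.
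\item[(iii)] For all large $M$, with probability at least $1-6e^{-\sqrt M/2}$ over
the parameters,
\[
\PP\bigl(\|X(\infty)-x^*\|\ge c\bigm|\nu_M\bigr)\ge\frac{c}{\log M}.
\]
\end{enumerate}
In particular, $\E\|X(\infty)-x^*\|^2\ge c/\log M$ for all large $M$.
\end{theorem}

Section \ref{sec:ex} proves Theorem \ref{thm:lower}. We first show that it is
tight.

\begin{theorem}[Matching upper bound]\label{thm:upper}
Under Assumption 1 and A4$_2$, for $M\ge2$,
\[
\E\bigl[\|X(\infty)-x^*_{\nu_M}\|^2\bigm|\nu_M\bigr]\le\frac C{\log M}.
\]
If $Q$ does not depend on $\theta$, the left side is $o(1/\log M)$.
\end{theorem}

\begin{proof}
Fix $\nu_M$, start the chain in stationarity, and put $x(t)=x(t;W(0))$. Averaging
over $[0,T]$ gives
\begin{equation}\label{eq:avg}
\E\|X(\infty)-x^*_{\nu_M}\|^2\le\frac{2C_0}T+2\sup_{t\le T}\E\|X(t)-x(t)\|^2 .
\end{equation}
Let $P_m(s,t)$ be the stochastic matrices generated by $Q_m(x(\cdot))$, and let
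$N_m$ be the martingale part of $W_m$. Differentiating $W_m(s)P_m(s,t)$ in $s$
gives
\[
X(t)-x(t)=\frac1M\sum_m\int_0^t
\Bigl(W_m(s)\bigl[Q_m(X(s))-Q_m(x(s))\bigr]\dd s+\mathrm dN_m(s)\Bigr)P_m(s,t).
\]
By A1 and A2, the martingale term has second moment at most $Ct/M$. Minkowski's
and Gronwall's inequalities give $\E\|X(t)-x(t)\|^2\le Cte^{2\kappa t}/M$ for some
constant $\kappa>0$. With $T=\log M/(4\kappa)$, the right side of \eqref{eq:avg}
is at most
\begin{equation}\label{eq:kappa}
\frac{8\kappa C_0}{\log M}+\frac{C\log M}{\sqrt M}.
\end{equation}

For a homogeneous model we show that every $\kappa>0$ works, with $C$ depending on
$\kappa$. Here $\dot x=F(x):=xQ(x)$. Solutions are Lipschitz in time, so by A4$_2$
they all converge to $x^*$. Extend $F$ to a compactly supported $C^2$ field on the
affine hull of the simplex. Suppose $\nabla F(x^*)$ had an eigenvalue with positive
real part. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, the
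points whose forward orbits stay near $x^*$ would lie in a $C^1$ disc of positive
codimension. Its preimages under iterates of the time-one map are null sets, yet
they would cover the simplex. Hence there is no such eigenvalue.

Given $\kappa>0$, we can therefore choose an inner product, with norm $|\cdot|$,
and $\delta>0$ such that $(F(x)-F(x'))\cdot(x-x')\le\kappa|x-x'|^2$ within distance
$2\delta$ of $x^*$. Let $\varsigma$ be the first time at which $|X-x|>\delta$.
Before $\varsigma$, the drift of $|X-x|^2$ is at most $\lambda(t)|X-x|^2+C/M$,
where $\lambda(t)=2\kappa+C\mathbf 1\{|x(t)-x^*|>\delta\}$. By A4$_2$,
$\int_0^t\lambda\le2\kappa t+C$. Thus
\[
\E|X(t)-x(t)|^2\le C\delta^{-2}\,\E|X(t\wedge\varsigma)-x(t\wedge\varsigma)|^2
\le Cte^{2\kappa t}/M .
\]
So \eqref{eq:kappa} holds for every $\kappa>0$, which proves the second claim.
\end{proof}

\begin{theorem}[Exponential decay needs no robustness]\label{thm:exp}
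Let Assumption 1 hold. Suppose that, for some $C_0,\gamma>0$, we have
$\|x(t;\hat w)-x^*_{\nu_M}\|\le C_0e^{-\gamma t}$ for all $M$, $\nu_M$, $\hat w$
and $t$. Then $\E[\|X(\infty)-x^*_{\nu_M}\|^2\mid\nu_M]\le C/M$.
\end{theorem}

\begin{proof}
For a direction $v=(v_m)$ whose blocks each sum to zero, put
$\|v\|_\infty=\max_m\|v_m\|$ and $\|v\|_{\rm av}=\frac1M\sum_m\|v_m\|$. Let
$w^{(i)}$ and $x^{(i)}$ be the $i$th derivatives of the solution with respect to
$\hat w$ in direction $v$. Then
\begin{equation}\label{eq:var1}
\dot w^{(1)}_m=w^{(1)}_mQ_m(x)+w_m\nabla Q_m(x)[x^{(1)}],\qquad
\|w_m^{(1)}(t)\|\le C\|v_m\|+C\int_0^t\|x^{(1)}\|.
\end{equation}
By variation of constants, adding a source $\varphi$ to this linear equation adds
$\int_0^t\nabla x(t-s;w(s))[\varphi(s)]\dd s$ to the average of its solution. In
particular,
\begin{equation}\label{eq:var2}
x^{(2)}(t)=\int_0^t\nabla x(t-s;w(s))[\varphi(s)]\dd s,\quad
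\varphi_m=2w_m^{(1)}\nabla Q_m[x^{(1)}]+w_m\nabla^2Q_m[x^{(1)},x^{(1)}].
\end{equation}

\emph{Step 1: perturbations of all agents.}
Let $\sigma(t)$ and $\sigma_2(t)$ be the suprema of $\|x^{(1)}(t)\|$ and
$\|x^{(2)}(t)\|$ over all $\hat w$ and $\|v\|_\infty\le1$. By \eqref{eq:var1} and
\eqref{eq:var2},
\[
\sigma(t)\le Ce^{Ct},\qquad
\sigma_2(t)\le C\int_0^t\sigma(t-s)\sigma(s)\Bigl(1+\int_0^s\sigma\Bigr)\dd s .
\]
We now interpolate as in Landau's inequality. For another initial condition $w'$
and $0<\epsilon\le1$, Taylor's formula at $\hat w+\epsilon(w'-\hat w)$ gives
\[
\|\nabla x(t;\hat w)[w'-\hat w]\|\le2C_0e^{-\gamma t}/\epsilon+2\epsilon\sigma_2(t).
\]
Every $v$ with $\|v\|_\infty\le1$ equals $n(w'-w'')$ for two initial conditions,
with each $w''_m$ uniform. Hence
$\sigma(t)\le C(e^{-\gamma t}/\epsilon+\epsilon\sigma_2(t))$.

Suppose $\sigma(t)\le Ce^{\lambda t}$ with $\lambda\ge0$. Then
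$\sigma_2(t)\le C(1+t)^2e^{2\lambda t}$, and the choice
$\epsilon=e^{-(\lambda+\gamma/2)t}$ gives $\sigma(t)\le Ce^{(\lambda-\gamma/4)t}$.
Starting from a large multiple of $\gamma/4$, a bounded number of these steps
yields
\[
\sigma(t)\le Ce^{-\gamma t/4}.
\]

\emph{Step 2: single jumps.}
The functions $w_m^{(1)}(t)-v_mP_m(0,t)$ solve \eqref{eq:var1} from zero, with a
source satisfying $\|\varphi\|_\infty\le C\|v\|_{\rm av}$. Since $\sigma$ is
integrable, $\|\nabla x(t;\hat w)[v]\|\le C\|v\|_{\rm av}$. A jump has
$\|\Delta\|_{\rm av}\le C/M$, so \eqref{eq:var1} and \eqref{eq:var2} give, at every
$\hat w$,
\begin{equation}\label{eq:jump}
\|\nabla x(t;\hat w)[\Delta]\|\le C/M,\qquad
\|\nabla^2x(t;\hat w)[\Delta,\Delta]\|\le C(1+t)^2/M^2 .
\end{equation}
Let $v^{m,i}$ have $m$th block $e_i-W_m$ and all other blocks zero. By
\eqref{eq:linear}, agent $m$ moves to $e_i$ at a bounded total rate. Therefore
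\begin{equation}\label{eq:sum}
\sum_\Delta q_\Delta\|\nabla x(t;W)[\Delta]\|
\le C\sum_{m,i}\|\nabla x(t;W)[v^{m,i}]\|\le C\sigma(t).
\end{equation}
For the last inequality, fix $i$ and a coordinate of $x$, and apply the definition
of $\sigma$ to $\sum_m\pm v^{m,i}$ with suitable signs.

\emph{Step 3: Stein's identity.}
Put $D_\Delta=x(t;W+\Delta)-x(t;W)$ and $R_\Delta=D_\Delta-\nabla x(t;W)[\Delta]$.
Then $\|R_\Delta\|\le C\min\{(1+t)^2/M^2,\sigma(t)\}$. With \eqref{eq:jump} and
\eqref{eq:sum}, this gives
\[
\sum_\Delta q_\Delta\|D_\Delta\|^2\le\frac{C(1+t)^2\sigma(t)}M,\qquad
\sum_\Delta q_\Delta\|R_\Delta\|\le\frac{C(1+t)^2}M .
\]
As in \cite{Yin18,Yin26}, use
$g(\hat w)=\int_0^\infty\|x(t;\hat w)-x^*_{\nu_M}\|^2\dd t$, whose derivative along
the flow is $-\|x-x^*_{\nu_M}\|^2$. The identity $\E[Gg]=0$ becomes
\[
\E\|X(\infty)-x^*_{\nu_M}\|^2
=\E\sum_\Delta q_\Delta\int_0^\infty
\Bigl(\|D_\Delta\|^2+2\bigl(x(t;W)-x^*_{\nu_M}\bigr)\cdot R_\Delta\Bigr)\dd t
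\le\frac CM.\qedhere
\]
\end{proof}

\section{The Lower Bound: A Heterogeneous Oscillator Model}\label{sec:ex}

This section has its own notation. Let $\alpha_m,\beta_m\in\{\pm1\}$ be the signs
of the two coordinates of $\theta_m$, with zero counted as positive. The state of
an agent consists of seven bits,
\[
Y,\,U^+,\,U^-,\,V,\,R\in\{0,1\},\qquad A,\,B\in\{\pm1\}.
\]
Write $\av\cdot$ for the population average. In the mean-field system this
includes the expectation under each $w_m$. The following are affine functions of
the occupancy:
\[
y=\av Y-\tfrac1{\sqrt2},\quad u_\pm=\av{U^\pm},\quad v=\av V,\quad r=\av R,\quad
a=\av A,\quad b=\av B,\quad j=\av{AB}.
\]
Define
\begin{gather*}
s=u_++u_-,\qquad \xi=u_+-u_-,\qquad d=u_+u_-,\\
\eta=\tfrac13(y^2+a^2+j^2),\qquad Z=r^2+b^2,\qquad \rho=2Z+y^2 .
\end{gather*}
We will often use $2\sqrt d\le s\le|\xi|+2\sqrt d$ and $4|rb|\le\rho$. Fix the
constants $\omega=10^4$, $K=3\omega$, $k=60$ and $\Lambda=10^7$, which are not
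optimized, and put
\[
\mu_m=\omega\alpha_mA_m+(48\beta_mB_m-3)\xi-K\xi^3 .
\]

A bit is \emph{redrawn} when it is replaced by a fresh bit with a given mean. A
$\{0,1\}$-valued bit with population average $u$ is \emph{driven by} $\phi_m$ if it
turns on at rate $Lu+\phi_m$ and off at rate $L(1-u)-\phi_m$, where $L$ is a
constant chosen below. This contributes $\av\phi$ to the drift of $u$. Agent $m$
follows six rules.
\begin{enumerate}
\item $Y$ is redrawn at rate $1$ with mean $1/\sqrt2$.
\item $U^\pm$ is driven by $u_\pm(\pm\mu_m+\eta-Ku_\mp)$. In addition, at rate
$\eta$ the agent is \emph{seeded}: both $U^+$ and $U^-$ are set to $1$.
\item $A$ is redrawn at rate $s$ with mean $-\alpha_m\xi$.
\item $V$ is driven by $\Lambda v(48\beta_mB_m-1-48v)+d^k$.
\item $R$ is driven by $b^2+y^2-2r^2$.
\item $B$ is redrawn at the four rates $(r+b)^2$, $(r-b)^2$, $y^2$, $v$, with
respective means $\frac{\beta_m}8-\frac12$, $\frac{\beta_m}8+\frac12$,
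$\frac{\beta_m}8$, $0$.
\end{enumerate}

\begin{lemma}\label{lem:valid}
For a suitable $L$, part (i) of Theorem \ref{thm:lower} holds.
\end{lemma}

\begin{proof}
Consider the box $u_\pm,v,r\in[0,1]$, $a,b,j\in[-1,1]$, $y^2\le\frac12$. Each drive
is nonnegative when the average of its own bit is $0$, and at most $-\frac12$ when
that average is $1$. This is immediate for $V$ and $R$. If $u_\pm=1$, then
$u_\mp=1-|\xi|$, and the drive of $U^\pm$ is at most
\[
\omega+46-K(|\xi|^3+1-|\xi|)\le\omega+46-K/2<-1 .
\]
Let $L$ be a Lipschitz constant of all the drives on the box. Then each on-rate is
at least the value of the drive at $u=0$, and each off-rate is at least $\frac12$.
So the rates are nonnegative polynomials, and A1--A3 hold.

Since $|2i^2-M^2|\ge1$ for every integer $i$, every state of the chain has
\begin{equation}\label{eq:y}
|y|\ge\frac1{4M^2}.
\end{equation}
Thus $Y$, $B$ and $R$ can always flip, any agent can be seeded, and any $U$-bit can
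be turned off. When all $U$-bits are on, $s=2$, $\xi=0$ and $d=1$, so $A$ and $V$
can flip as well. Hence the chain is irreducible.
\end{proof}

\subsection{Mean-Field Equations and Equilibrium}

Four more averages are needed, which the occupancy does not determine:
\[
h=\av{\alpha A},\qquad g=48\av{\beta B},\qquad a'=\av{\beta A},\qquad
b'=\av{\alpha B}.
\]
Put $\mu=\omega h+(g-3)\xi-K\xi^3$. The drift of $A_m$ is $-s(\alpha_m\xi+A_m)$,
and that of $B_m$ is $\rho(\beta_m/8-B_m)-2rb-vB_m$. For every $\nu_M$, the
quenched system therefore satisfies
\begin{align}
\dot u_\pm&=\pm\mu u_\pm-Kd+\eta, & \dot d&=s(\eta-Kd),\label{eq:u}\\
\dot\xi&=s\mu, & \dot h&=-s(\xi+h),\label{eq:osc}\\
\dot v&=\Lambda v(g-1-48v)+d^k, & \dot g&=\rho(6-g)-96rb\av\beta-vg,\label{eq:vg}\\
\dot r&=b^2+y^2-2r^2, & \dot b&=\tfrac18\rho\av\beta-2rb-(\rho+v)b,\label{eq:rb}\\
\dot a&=-s(\av\alpha\xi+a), & \dot a'&=-s(\av{\alpha\beta}\xi+a'),\label{eq:a}\\
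\dot y&=-y, & \dot b'&=\tfrac18\rho\av{\alpha\beta}-2rb\av\alpha-(\rho+v)b',
\label{eq:bp}
\end{align}
and
\begin{equation}\label{eq:j}
\dot j=-(s+\rho+v)j-s\xi b'+\tfrac18\rho a'-2rba .
\end{equation}
All these variables except $d$ are affine in the state, so the right sides also
give the action of $G$ on them. For $d$, seeding adds at most $\eta/M$.

Let $x^*$ be the law under which $U^\pm=V=R=0$ and $Y,A,B$ are independent with
means $1/\sqrt2,0,0$. Setting every $w_m=x^*$ gives an equilibrium. It is not the
only one when $M\ge2$, because the $A$- and $B$-bits are frozen at occupancy $x^*$.

The following picture guides the proof but is not used in it. By \eqref{eq:osc},
$(\xi,h)$ is an oscillator with gain $g$ that runs at speed $s\approx|\xi|$. When
$\xi$ changes sign, it pauses for a time of order $\log(1/d)$, and the occupancy is
then close to $x^*$. The fast epidemic $v$ destroys the gain. In the ODE its source
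$d^k$, however small, is amplified within one pause. In the chain, $Md^k$ is so
small that $v$ is nearly always exactly zero, and the fluctuations of $y$ end each
pause in time $O(\log M)$. The variable $r$ and the term $a^2+j^2$ in $\eta$ serve
to bring $b$, $a$ and $j$ to zero.

Two drift inequalities will be used for both the ODE and the chain. First,
\eqref{eq:vg} gives
\begin{equation}\label{eq:fuel}
|\dot g+vg|\le78\rho,\qquad
\ddt(v+\Lambda g)\le-\Lambda v+78\Lambda\rho+d^k .
\end{equation}
Second, for $\epsilon>0$ let $\Phi_\epsilon=3\sqrt{Z+\epsilon}-r$. By \eqref{eq:rb},
$r\dot r+b\dot b\le-rZ+\sqrt Z\,(Z/4+2y^2)$. Also
$rZ/\sqrt{Z+\epsilon}\ge r^2-\epsilon$ and $-\dot r\le2r^2-b^2$. Hence
\begin{equation}\label{eq:Phi}
\dot\Phi_\epsilon\le-Z/4+6y^2+3\epsilon .
\end{equation}

\subsection{Verifying Occupancy Stability}

In this subsection $M$, $\nu_M$ and the initial condition are arbitrary. Note that
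$2\sqrt Z\le\Phi_0\le3\sqrt Z$. Integrating \eqref{eq:Phi} and letting
$\epsilon\downarrow0$ shows that the upper Dini derivative satisfies
$D^+\Phi_0\le-\Phi_0^2/36+6e^{-2t}$. For large $C$, the function $C/(1+t)$ is a
supersolution. Therefore
\begin{equation}\label{eq:rho}
\rho(t)\le C(1+t)^{-2}.
\end{equation}
Choose a constant $t_0$ such that $78\int_{t_0}^\infty\rho\le\frac12$, and define
\[
T=\inf\{t\ge t_0:g(t)\le2\}\in[t_0,\infty],\qquad \tau(t)=\int_0^ts .
\]
By \eqref{eq:fuel}, $g\le\frac52$ after time $T$. The time $T$ has no uniform
bound, but the oscillator makes only bounded progress before it.

\begin{lemma}[Bounded activity at high gain]\label{lem:alive}
We have $\tau(T)\le C$.
\end{lemma}

\begin{proof}
On $[t_0,T)$ we have $g\ge2$. So \eqref{eq:fuel} gives
$2\int_{t_0}^Tv\le96+\frac12$, and \eqref{eq:vg} gives
$\dot v\ge\Lambda(1-48v)v+d^k$. Since $0\le v\le1$, it follows that
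\[
\int_{t_0}^te^{\Lambda(t-t')}d(t')^k\dd t'\le C\qquad(t_0\le t<T).
\]
Put $\ell=\omega+51+K$, so that $|\mu|\le\ell$ and $2k(\ell+1)\le\Lambda$.
H\"older's inequality for the measure $e^{-(t-t')}\dd t'$, which has mass at most
one, yields
\[
I(t):=\int_{t_0}^te^{\ell(t-t')}\sqrt{d(t')}\dd t'\le C\qquad(t_0\le t<T).
\]
Let $t_1$ be the first zero of $\xi$ in $[t_0,T)$, or $t_1=T$ if there is none.

\emph{After $t_1$.} Since $|\dot\xi|\le\ell(|\xi|+2\sqrt d)$, Gronwall's inequality
gives $|\xi(t)|\le2\ell\int_{t_1}^te^{\ell(t-t')}\sqrt{d(t')}\dd t'$. Integrating,
we get
\[
\int_{t_1}^ts\le\int_{t_1}^t\bigl(|\xi|+2\sqrt d\bigr)\le2I(t)\le C
\qquad(t_1\le t<T).
\]

\emph{Before $t_1$.} On $[t_0,t_1)$ the sign of $\xi$ is constant, and
\[
\ddt(\xi+\omega h)=-s\xi\,(\omega+3-g+K\xi^2).
\]
The last factor is at least $1$, so $\int_{t_0}^{t_1}s|\xi|\le C$. The polar angle
$\vartheta$ of $(\xi,\sqrt\omega\,h)$ stays in an interval of length $\pi$, and
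\[
\dot\vartheta=-s\bigl(\sqrt\omega+(g-2-K\xi^2)\sin\vartheta\cos\vartheta\bigr)
\le-75s+Ks|\xi| .
\]
Hence $\int_{t_0}^{t_1}s\le C$. Finally, $\tau(t_0)\le2t_0$.
\end{proof}

\begin{lemma}[Occupancy stability]\label{lem:A4}
Part (ii) of Theorem \ref{thm:lower} holds.
\end{lemma}

\begin{proof}
It suffices to treat $1<p\le2$; constants may depend on $p$. In the mean-field
system, an agent's $Y$-bit is independent of its other bits once it has been
redrawn. Moreover, $a,b,j$ determine the population law of $(A,B)$. Hence
\begin{equation}\label{eq:dist}
\|x(t)-x^*\|\le C\bigl(e^{-t}+\sqrt Z+s+v+\sqrt\eta\bigr).
\end{equation}
The first two terms are bounded in $L^p(0,\infty)$, by \eqref{eq:rho}. We treat the
others in turn.

For $t\ge T$, we have $g\le\frac52$ and so
\[
\ddt(\xi^2+\omega h^2)=2s\bigl((g-3-K\xi^2)\xi^2-\omega h^2\bigr)
\le-s(\xi^2+\omega h^2).
\]
With Lemma \ref{lem:alive}, this gives $|\xi|\le Ce^{-\tau/2}$ at all times. By
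\eqref{eq:a}, the same bound holds for $|a|$ and $|a'|$. Then \eqref{eq:j} gives
$D^+|j|\le-s|j|+C(s+\rho)e^{-\tau/2}$. As $\int\rho\le C$, we get
$|j|\le Ce^{-\tau/2}$. Also $|y|\le e^{-t}\le e^{-\tau/2}$. Thus
$\eta\le Ce^{-\tau}$, and \eqref{eq:u} gives $d\le Ce^{-\tau}$. Consequently
$s\le Ce^{-\tau/2}$, and
\[
\int_0^\infty s^p\dd t\le C\int_0^\infty e^{-(p-1)\tau/2}\dd\tau\le C .
\]
Since $d^k\le s^2$, integrating \eqref{eq:fuel} now gives $\int v^p\le\int v\le C$.

It remains to bound $\eta$. Because $\dot u_\pm\ge-Cu_\pm+\eta$, the set
$J=\{t:d(t)>0\}$ is empty or a half-line, and $\eta=0$ almost everywhere outside
$J$. On $J$, with $q=(p-1)/2$,
\[
\ddt d^q=q\,d^{q-1}s\eta-qKs\,d^q .
\]
We have $\int s\,d^q\dd t\le C\int_0^\infty e^{-q\tau}\dd\tau\le C$ and
$s\ge2\sqrt d$. Therefore $\int_Jd^{p/2-1}\eta\le C$. Separating the cases
$\eta\le d$ and $\eta>d$ gives
\[
\eta^{p/2}\le d^{p/2}+d^{p/2-1}\eta\le s^p+d^{p/2-1}\eta .
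\]
So $\int\eta^{p/2}\le C$, and \eqref{eq:dist} proves A4$_p$.

It follows that every quenched equilibrium has occupancy $x^*$. The same holds for
annealed equilibria, because averaging the annealed system over each quadrant gives
a quenched system with four agents.
\end{proof}

\subsection{The Stationary Chain}

Put $\varepsilon_M=M^{-1/4}$. By Hoeffding's inequality, with probability at least
$1-6e^{-\sqrt M/2}$,
\[
|\av\alpha|,\ |\av\beta|,\ |\av{\alpha\beta}|\le\varepsilon_M .
\]
Fix such a realization and let $M$ be large. From now on $\PP$ and $\E$ refer to
its stationary law. An event is \emph{negligible} if its probability is $O(M^{-i})$
for every $i$, uniformly over these realizations.

\begin{lemma}[Moments from drift]\label{lem:drift}
Let $\zeta$ and $\lambda\ge0$ be functions of the state, both bounded by $C$.
Suppose that the jumps of $\zeta$ are at most $C/M$, that
$\Gamma\zeta\le C\lambda/M$, and that $G\zeta\le-\lambda\zeta$ on
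$\{\zeta>0\}\setminus\mathcal B$ for some event $\mathcal B$. Then, with
$\zeta_+=\max(\zeta,0)$, for every integer $i\ge3$,
\[
\E[\lambda\zeta_+^i]\le C_i\bigl(M^{-i/2}+\PP(\mathcal B)\bigr).
\]
\end{lemma}

\begin{proof}
Taylor's formula gives
$G\zeta_+^i\le i\zeta_+^{i-1}G\zeta+C_i(\zeta_++1/M)^{i-2}\lambda/M$. By Young's
inequality, the last term is at most $\lambda\zeta_+^i+C_iM^{-i/2}$. Since
$|G\zeta|\le C$ everywhere, we obtain
$G\zeta_+^i\le-\lambda\zeta_+^i+C_iM^{-i/2}+C_i\mathbf 1_{\mathcal B}$. Now take
expectations.
\end{proof}

To remove the weight $\lambda$ we use three facts. By \eqref{eq:y}, always
$\rho\ge cM^{-4}$. If $s>0$, then $s\ge1/M$. Finally, for any event $\mathcal E$
determined by the $A$-bits,
\begin{equation}\label{eq:flux}
\PP(\mathcal E,\ s=0)\le CM^4\,\PP(\mathcal E,\ u_+=u_-=1/M).
\end{equation}
Indeed, seeding leads from the first set to the second at rate $M\eta\ge cM^{-3}$,
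while the stationary flow into a set is at most $CM$ times its probability.

\begin{lemma}[The source is small]\label{lem:d}
We have $\E[d^k]\le CM^{-15}$.
\end{lemma}

\begin{proof}
By \eqref{eq:a} and \eqref{eq:bp}, Lemma \ref{lem:drift} applies with
$\mathcal B=\emptyset$ to the pairs
\[
(\zeta,\lambda)=(\pm a-\varepsilon_M,\ s),\qquad(\pm a'-\varepsilon_M,\ s),\qquad
(\pm b'-\varepsilon_M,\ \rho+v).
\]
Since $\varepsilon_M^{-i}M^{-i/2}=M^{-i/4}$, Markov's inequality and the three facts
above show that $\{\max(|a|,|a'|,|b'|)>2\varepsilon_M\}$ is negligible. Take this
event as $\mathcal B$. By \eqref{eq:j}, the lemma applies to
$(\pm j-2\varepsilon_M,\ s+\rho+v)$, so $\{|j|>3\varepsilon_M\}$ is negligible. The
$Y$-bits are i.i.d., so $\{|y|>\varepsilon_M\}$ is negligible too. Hence so is
$\{\eta>\varepsilon_M\}$.

Now take $\zeta=d-\varepsilon_M$, $\lambda=s+1/M$ and
$\mathcal B=\{\eta>\varepsilon_M\}$. Jumps of $d$ are at most $\lambda/M$, so
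$\Gamma d\le C\lambda/M$. On $\{\zeta>0\}\setminus\mathcal B$ we have $s\ge1/M$, and
\[
Gd\le s(\eta-Kd)+\eta/M\le s(2\eta-Kd)\le-2s\zeta\le-\lambda\zeta .
\]
Thus $\{d>2\varepsilon_M\}$ is negligible. As $\varepsilon_M^k=M^{-15}$, the claim
follows.
\end{proof}

\begin{lemma}[The gain stays high]\label{lem:g}
We have $\PP(v>0)\le CM^{-13}$ and $\PP(g<\frac{11}2)\le CM^{-9}$.
\end{lemma}

\begin{proof}
Let $S=\sqrt{Z+1/M}$. Its Hessian in $(r,b)$ has norm at most $1/S$, and a jump
changes $S$ by at most $2/M\le S/2$. The rules give
$\Gamma r+\Gamma b\le C(r+\rho+v)/M\le C(S+y^2+v)/M$. So \eqref{eq:Phi} and Taylor's
formula give
\[
G\Phi_{1/M}\le-Z/4+C\bigl(y^2+1/M+v/\sqrt M\bigr).
\]
Also $Gy^2\le-2y^2+1/M$. Let $\Psi=v+\Lambda(g+48)+C_1\Phi_{1/M}+C_2y^2$, and choose
first $C_1$ and then $C_2$ large. Using \eqref{eq:fuel}, for large $M$ we get
\[
0\le\Psi\le C,\qquad G\Psi\le-v+C/M+d^k .
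\]

The count $N=Mv$ increases at rate at most $C'N+Md^k$, for a constant $C'\ge1$, and
decreases at rate at least $N/2$. With $\kappa=1/(4C')$, it follows that
$G(1-\kappa^N)\le-cN\kappa^N+Md^k$. The function $\Xi=M\Psi+C_3(1-\kappa^N)$
therefore satisfies
\[
G\Xi\le-N+C-cC_3N\kappa^N+(1+C_3)Md^k,
\]
where $C$ and $c$ do not depend on $C_3$. Choose $C_3$ so large that the first three
terms sum to at most $-1$ for every $N\ge1$. Note that $0\le\Xi\le CM$.

Consider the test function $\Xi\mathbf 1_{\{N\ge1\}}$. On $\{N\ge1\}$ its drift is
at most $G\Xi$, because $\Xi\ge0$. On $\{N=0\}$ its drift is at most $CM\cdot Md^k$.
Taking expectations gives
\[
\PP(N\ge1)\le CM^2\,\E[d^k]\le CM^{-13}.
\]

For the second claim, take $\zeta=\frac{23}4-g$, $\lambda=\rho+v$ and
$\mathcal B=\{v>0\}$. Outside $\mathcal B$, \eqref{eq:vg} gives
$G\zeta\le-\rho(6-g-24\varepsilon_M)\le-\lambda\zeta$. Lemma \ref{lem:drift} with
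$i=26$ yields $\PP(\zeta>\frac14)\le CM^4M^{-13}$.
\end{proof}

\begin{lemma}[The oscillator avoids its center]\label{lem:center}
There is a constant $\delta>0$ such that
$\PP(s\le\delta,\ |h|\le\delta)\le CM^{-3}$.
\end{lemma}

\begin{proof}
The form $H=\xi^2+3\xi h+\omega h^2$ is positive definite. Choose $H_0\in(0,1]$ such
that $H\le H_0$ implies $K\xi^2\le\frac12$. The variables $\xi$ and $h$ never jump
together. With $\gamma=g-3-K\xi^2$, equation \eqref{eq:osc} therefore gives
\[
GH=s\bigl[(2\gamma-3)\xi^2+3(\gamma-1)\xi h+\omega h^2\bigr]
+\Gamma\xi+\omega\Gamma h .
\]
Suppose $H\le H_0$ and $g\ge\frac{11}2$. Then $2\le\gamma\le45$, so the cross term
is at most $132|\xi h|\le\frac12\xi^2+8712h^2$ in absolute value. Hence the bracket
is at least $cH$. Each $A$-bit flips at rate at least $s/4$, so $\Gamma h\ge s/M$.
Thus $GH\ge\lambda$, where $\lambda=c\,s(H+1/M)$.

In every state, $\Gamma\xi+\Gamma h\le Cs/M$. Here we use that seeding changes $\xi$
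only if exactly one of the agent's $U$-bits is on. It follows that
$\Gamma H\le C\lambda/M$. Apply Lemma \ref{lem:drift} with $\zeta=H_0-H\le1$ and
$\mathcal B=\{g<\frac{11}2\}$. Since $\lambda\ge c/M^2$ when $s>0$, we get
\[
\PP(H\le H_0/2,\ s>0)\le CM^{-7}.
\]
Choose $\delta$ such that $|\xi|,|h|\le\delta$ implies $H\le H_0/2$. This covers the
case $0<s\le\delta$, and \eqref{eq:flux} with $\mathcal E=\{|h|\le\delta\}$ covers
$s=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Lemmas \ref{lem:valid} and \ref{lem:A4} give (i) and (ii). For (iii), let
$N_\pm=Mu_\pm$. These counts jump by one, and
\[
GN_\pm=N_\pm(\pm\mu-Ku_\mp)+M\eta,\qquad \Gamma N_\pm\le CN_\pm+M\eta .
\]
Put $l_\pm=\log(N_\pm+N_0)$ for a constant $N_0\ge2$. We have
$\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. So if $N_0$ is large enough,
\begin{equation}\label{eq:log}
Gl_\pm\ge\frac{N_\pm(\pm\mu-Ku_\mp-\delta/2)+M\eta/2}{N_\pm+N_0}\ge-C .
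\end{equation}
Let $\chi$ be a Lipschitz function with values in $[0,1]$ that equals $0$ on
$[-1,-\delta/2]$ and $1$ on $[\delta/2,1]$. Define
\[
\Upsilon=\chi(h)\,l_++(1-\chi(h))\,l_-,\qquad
\mathcal G=\{s\le\delta/10,\ |h|>\delta\}.
\]
No jump changes both $h$ and $N_\pm$, so
\[
G\Upsilon=\chi(h)\,Gl_++(1-\chi(h))\,Gl_-+(l_+-l_-)\,G[\chi(h)] .
\]
Since $|G[\chi(h)]|\le C$, we have $G\Upsilon\ge-C\log M$ in every state.

On $\mathcal G$, let $\pm$ be the sign of $h$. For large $M$ no jump changes
$\chi(h)$, so $G\Upsilon=Gl_\pm$. Moreover,
\[
\pm\mu-Ku_\mp\ge\omega\delta-(51+2K)\delta/10\ge\delta .
\]
Considering $N_\pm\ge1$ and $N_\pm=0$ separately in \eqref{eq:log}, we find
$G\Upsilon\ge c\min(1,My^2)$ on $\mathcal G$. Therefore
\[
0=\E[G\Upsilon]\ge c\,\E\min(1,My^2)-C\log M\cdot\PP(\mathcal G^c).
\]
The $Y$-bits are i.i.d., so $\E\min(1,My^2)$ has a positive limit by the central
limit theorem. Hence $\PP(\mathcal G^c)\ge c/\log M$. By Lemma \ref{lem:center},
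\[
\PP(s>\delta/10)\ge\frac c{\log M}-\frac C{M^3}.
\]
Finally, $s$ is a linear function of the occupancy that vanishes at $x^*$, so
$s\le C\|X-x^*\|$. This proves (iii).
\end{proof}

\section{Conclusion}

Under Assumption 1, occupancy stability guarantees a steady-state error of order
$1/\log M$ and no better. Polynomial rates, finitely many classes of agents, and
integrability with any exponent $p>1$ do not improve the guarantee. Uniform
exponential decay of the occupancy restores the order $1/M$ without robustness. We
have not determined the worst case under A4$_1$, or under A4$_2$ together with
uniqueness of the full equilibrium vector.

\end{document}
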